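# Learning rotations with little regret and little motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm in the corrigendum to "Learning rotations with little regret" [HKW10b] rounds a slowly changing matrix afresh in every trial, so the rotations it plays can jump across the whole group. We ask how well a learner can do if it may only turn by $\delta$ per trial. For $n\ge2$ and $T$ examples fixed in advance, we show that the optimal expected regret against the best rotation is $\Theta(\min\{T,\sqrt{nT}+n/\delta\})$, whether the turn is measured in the spectral, Frobenius or trace norm. In particular, when $T$ is known, regret $\sqrt{2nT}$ is attainable with steps of trace norm at most $\sqrt{8n/T}$. The algorithm draws one random rotation and then moves it deterministically by linear fractional maps. On noise-free data its expected loss is bounded independently of $T$. We show that no Lipschitz function of the summed examples and a random seed has this property.

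## 1 Description of the Problem

Let $n\ge 2$. In trial $t$ the learner chooses a rotation $R_t\in\mathcal{SO}(n)$. For unit vectors $x_t,y_t\in\mathbb R^n$ it suffers the loss
$$L_t(R_t)=\tfrac12\|R_tx_t-y_t\|^2=1-(y_tx_t^\top)\bullet R_t,$$
where $A\bullet B=\operatorname{tr}(A^\top B)$. Write $L=\min_{R\in\mathcal{SO}(n)}\sum_{t\le T}L_t(R)$ and $\mathit{Regret}_T=\sum_{t\le T}L_t(R_t)-L$. Unless stated otherwise, the examples are fixed before the learner draws its randomness. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\star$ is the trace norm.

Hazan, Kale and Warmuth [HKW10a] showed that deterministic learners have linear regret. Their corrigendum [HKW10b] obtains expected regret $2\sqrt{nT}$ by running gradient descent on the spectral norm ball and randomly rounding each iterate. The journal version [HKW16] gives $\sqrt{nT}$. The iterates move slowly, but the matrices played need not: two independent roundings of the zero matrix are at expected trace norm distance $n$. This is a problem if $R_t$ is the orientation of a physical object.

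We say that a learner has *speed* $\delta$ in a given norm if $R_{t+1}-R_t$ has norm at most $\delta$, for all $t$, all examples and all outcomes of its randomness. How much regret does a speed limit cost?

On a convex set, gradient descent meets a speed limit by lowering its learning rate. On $\mathcal{SO}(n)$, a random rotation must follow a prescribed mean while every one of its realizations moves slowly. We show that this can be done, and that it gives the optimal trade-off up to a universal constant (Theorems 1 and 6, Corollary 7).

I know of no earlier optimal regret bound for speed-limited learners on $\mathcal{SO}(n)$. Lazy algorithms [KV05, GVW10, AT18, SK21] change their action rarely, but each change may be a jump. Arora's update [Aro09] takes small steps on the group, but it is deterministic. Riemannian online learning (see e.g. [HWA23]) assumes geodesically convex losses, and on all of $\mathcal{SO}(n)$ these are constant.

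The closest technique is the rank-one sketch of Carmon, Duchi, Sidford and Tian [CDST19]. They apply a matrix exponential to a random vector and show that the mean action is the gradient of an expected logarithm. Our potential follows this pattern. The main new ingredient is a coupling of consecutive actions that moves every realization slowly, and that also bounds the curvature of the potential.

## 2 Lower Bound via Blocks of Repeated Examples

We first determine what to aim for. The bound below needs only a limit on the expected total movement in the spectral norm. Blocking arguments of this kind are standard for switching budgets [GVW10, AT18].

**Theorem 1** *Let $M>0$, and suppose that a learner satisfies $\mathbf E\sum_{t<T}\|R_{t+1}-R_t\|\le M$ on every sequence. Then, even if it sees $x_t$ before choosing $R_t$, there is a sequence on which*
$$\mathbf E[\mathit{Regret}_T]\ \ge\ \tfrac1{96}\min\{T,\ \sqrt{nT}+nT/M\}.$$

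**Proof:** Let $\rho$ be the worst-case expected regret, and let $m=n-1$. Call $1-L_t(R)$ the gain of $R$. For an integer $K\in[1,T]$, set
$$b=\lfloor T/K\rfloor\ge \frac T{2K},\qquad d=\min\{K,m\},\qquad k=\lfloor K/d\rfloor\ge \frac K{2d}.$$
For each $i\le d$ we use $k$ blocks of $b$ trials. A block repeats the example $(e_i,\varepsilon e_i)$, where $\varepsilon$ is a fresh uniform sign. The remaining trials use $(e_1,\pm e_1)$ with fresh signs.

The first rotation played in a block is independent of that block's sign. Hence the learner's expected gain in the block is at most $b-1$ times its expected movement within the block. Its expected gain in the remaining trials is zero, so its total is at most $(b-1)M$.

Now take a diagonal sign matrix whose $i$-th entry, for $i\le d$, is the majority sign of the blocks for $e_i$. Choose its last entry to make it a rotation. A sum of $k$ uniform signs has expected absolute value at least $\sqrt{k/2}$ [Sza76], so this rotation gains at least $bd\sqrt{k/2}\ge\frac b2\sqrt{dK}$ in expectation. Therefore
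$$\rho\ \ge\ \tfrac b2\sqrt{dK}-(b-1)M.\tag{1}$$
Taking $K=T$ gives $\rho\ge\frac12\min\{T,\sqrt{mT}\}$.

We claim that also $\rho\ge\frac1{46}\min\{T,mT/M\}$. Let $z=\max\{m,16M^2/m\}$. If $z>T$, then either $m>T$ or $mT/M<4\sqrt{mT}$, and the claim follows from the previous bound. Otherwise take $K=\lceil z\rceil\le 2z$. Then $d=m$ and $M\le\sqrt{mK}/4$, so (1) gives
$$\rho\ \ge\ \frac b4\sqrt{mK}\ \ge\ \frac T8\sqrt{\frac m{2z}}\ =\ \frac T{8\sqrt2}\min\Big\{1,\frac m{4M}\Big\},$$
which proves the claim. Adding the two bounds gives $48\rho\ge\min\{T,\sqrt{mT}+mT/M\}$. Finally, $m\ge n/2$. ■

## 3 Optimal Regret via Transport of a Random Rotation

We use the classical action of the indefinite orthogonal group on orthogonal matrices (see [Hua63], and [Loh19] for the associated Riccati flows). For $G\in\mathbb R^{n\times n}$, let
$$\widehat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
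The matrices $\widehat G$ are exactly the symmetric matrices that anticommute with $J$. The eigenvalues of $\widehat G$ are the singular values of $G$ and their negatives. The group $\mathcal O(n,n)=\{g: g^\top Jg=J\}$ contains every $e^{\widehat G}$. For $g=\begin{pmatrix}A&B\\C&D\end{pmatrix}\in\mathcal O(n,n)$ and $R\in\mathcal O(n)$, define
$$j(g,R)=CR+D,\qquad g[R]=(AR+B)(CR+D)^{-1}.$$

To see that this is well defined, let $Z=\binom RI$. Since $(gZ)^\top J(gZ)=Z^\top JZ=0$, the two blocks of $gZ$ have the same Gram matrix. As $gZ$ has rank $n$, both blocks are invertible, and $g[R]$ is orthogonal. The identity $g\binom RI=\binom{g[R]}I\,j(g,R)$ gives
$$(gh)[R]=g[h[R]],\qquad j(gh,R)=j(g,h[R])\,j(h,R).\tag{2}$$

The orthogonal members of $\mathcal O(n,n)$ commute with $J$. They therefore have the form $k=\operatorname{diag}(K_1,K_2)$, and they satisfy $k[R]=K_1RK_2^\top$ and $|\det j(k,R)|=1$.

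For $R_\tau=e^{\tau\widehat G}[R]$, a first-order expansion together with (2) gives
$$\frac{d}{d\tau}R_\tau=G-R_\tau G^\top R_\tau,\qquad \frac d{d\tau}\ln|\det j(e^{\tau\widehat G},R)|=G\bullet R_\tau.\tag{3}$$
Thus $R_\tau$ follows the gradient flow of $R\mapsto G\bullet R$ on the group, at twice the usual rate. By continuity, $e^{\widehat G}$ maps rotations to rotations.

Let $O$ be Haar distributed on $\mathcal{SO}(n)$, and let $\mu_\Theta$ be the law of $e^{\widehat\Theta}[O]$. Our learner will have law $\mu_\Theta$, where $\Theta$ is a multiple of the sum of the past dyads $y_tx_t^\top$. To pass from $\mu_\Theta$ to $\mu_{\Theta'}$ we use
$$H(\Theta,\Theta')=e^{-\widehat\Theta}\big(e^{\widehat\Theta}e^{2\widehat{\Theta'}}e^{\widehat\Theta}\big)^{1/2}e^{-\widehat\Theta}.$$
By uniqueness of positive square roots, this is the unique positive definite solution of
$$He^{2\widehat\Theta}H=e^{2\widehat{\Theta'}}.\tag{4}$$
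It is also the optimal transport map between the centered Gaussians with these two covariances (see [BJL19]).

We need one published inequality. For positive definite $A,B$, the geometric mean is $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. Ando and Hiai [AH94] proved the following: *for symmetric $X,Y$ and every $r$, the product of the $r$ largest eigenvalues of $e^X\#e^Y$ is at most the corresponding product for $e^{(X+Y)/2}$.*

We first show that the transport is exact and slow:

**Lemma 2** *We have $H=H(\Theta,\Theta')=e^{\widehat G}$ for some $G\in\mathbb R^{n\times n}$. For every rotation $R$, the matrix $H[R]$ is a rotation and*
$$\|H[R]-R\|_\star\le2\|\Theta'-\Theta\|_\star.$$
*Furthermore, if $R$ has law $\mu_\Theta$, then $H[R]$ has law $\mu_{\Theta'}$.*

**Proof:** Conjugating (4) by $J$ and inverting shows that $(JHJ)^{-1}$ also solves (4). Hence $JHJ=H^{-1}$. So $\log H$ anticommutes with $J$ and equals some $\widehat G$.

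Since $H=e^{-2\widehat\Theta}\#e^{2\widehat{\Theta'}}$, we can apply the Ando–Hiai inequality with $r=n$. Taking logarithms gives $\|G\|_\star\le\|\Theta'-\Theta\|_\star$. By (3), the path $e^{\tau\widehat G}[R]$, $0\le\tau\le1$, has velocity of trace norm at most $2\|G\|_\star$. This proves the distance bound.

Finally, let $k=e^{-\widehat{\Theta'}}He^{\widehat\Theta}\in\mathcal O(n,n)$. By (4) we have $kk^\top=I$, so $k=\operatorname{diag}(K_1,K_2)$. This matrix depends continuously on $\Theta'$ and equals the identity at $\Theta'=\Theta$. Hence $K_1$ and $K_2$ are rotations. Therefore
$$H\big[e^{\widehat\Theta}[O]\big]=e^{\widehat{\Theta'}}[K_1OK_2^\top],$$
and $K_1OK_2^\top$ is again Haar distributed. ■

Let $W(\Theta)$ be the mean of $\mu_\Theta$. Our measure of progress is the potential
$$\Psi(\Theta)=\mathbf E\ln|\det j(e^{\widehat\Theta},O)|.$$
It is smooth, because the determinant never vanishes and $\mathcal{SO}(n)$ is compact. Also $\Psi(0)=0$.

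**Lemma 3** *For all $\Theta$, we have $\nabla\Psi(\Theta)=W(\Theta)$.*

**Proof:** Let $K_1,K_2$ be orthogonal with equal determinants, and let $k=\operatorname{diag}(K_1,K_2)$. Replacing $\Theta$ by $K_1\Theta K_2^\top$ replaces $e^{\widehat\Theta}$ by $ke^{\widehat\Theta}k^{-1}$. Since $k^{-1}[O]$ is Haar distributed on $\mathcal{SO}(n)$, (2) gives
$$\Psi(K_1\Theta K_2^\top)=\Psi(\Theta),\qquad W(K_1\Theta K_2^\top)=K_1W(\Theta)K_2^\top.\tag{5}$$
Thus $\nabla\Psi$ and $W$ transform in the same way. By the SVD, it suffices to consider a diagonal $\Theta=\Sigma$, whose entries may be negative.

Taking $K_1=K_2$ to be diagonal sign matrices shows that $\nabla\Psi(\Sigma)$ and $W(\Sigma)$ are both diagonal. For diagonal $G$, the matrices $\widehat G$ and $\widehat\Sigma$ commute. So by (2),
$$\Psi(\Sigma+\tau G)=\Psi(\Sigma)+\mathbf E_{R\sim\mu_\Sigma}\ln|\det j(e^{\tau\widehat G},R)|.$$
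By (3), the derivative at $\tau=0$ is $G\bullet W(\Sigma)$. ■

The transport now gives us the Hessian in factored form:

**Lemma 4** *If $F=yx^\top$ for unit vectors $x,y$, then $F\bullet\nabla^2\Psi(\Theta)F\le1-(F\bullet W(\Theta))^2$.*

**Proof:** Let $R$ have law $\mu_\Theta$. We define two linear operators on $\mathbb R^{n\times n}$. The first is
$$\mathcal Q(G)=\mathbf E[G-RG^\top R].$$
The map $G\mapsto RG^\top R$ is a self-adjoint isometry for the inner product $\bullet$. Hence $\mathcal Q$ is self-adjoint and positive semidefinite.

For the second, take any matrix $N$ and write $H(\Theta,\Theta+\tau N)=e^{\widehat{G_\tau}}$. Then $G_0=0$, and we set $\mathcal T(N)=\frac d{d\tau}G_\tau|_{\tau=0}$.

Lemma 2 says that $W(\Theta+\tau N)=\mathbf E\,e^{\widehat{G_\tau}}[R]$. Differentiating at $\tau=0$, and using (3) and Lemma 3, we get
$$\nabla^2\Psi(\Theta)=\mathcal Q\,\mathcal T.$$

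To compute $\mathcal T$, let $X=\widehat{\mathcal T(N)}$. Differentiate (4) in an orthonormal eigenbasis of $\widehat\Theta$, with eigenvalues $\lambda_a$. This gives
$$(e^{2\lambda_a}+e^{2\lambda_b})X_{ab}=\frac{e^{2\lambda_a}-e^{2\lambda_b}}{\lambda_a-\lambda_b}\,\widehat N_{ab},\qquad\text{so}\qquad X_{ab}=\frac{\tanh(\lambda_a-\lambda_b)}{\lambda_a-\lambda_b}\,\widehat N_{ab},$$
where the quotients are read as limits if $\lambda_a=\lambda_b$. (The same filter appears in Hastings' quantum belief propagation [Has07].) The multipliers lie in $(0,1]$, and $\widehat N\bullet\widehat{N'}=2\,N\bullet N'$. Hence $\mathcal T$ is self-adjoint with spectrum in $(0,1]$.

The product $\mathcal Q\mathcal T$ is a Hessian, so it is self-adjoint too. Therefore $\mathcal Q$ and $\mathcal T$ commute, which implies $\mathcal Q\mathcal T\preceq\mathcal Q$. Finally,
$$F\bullet\mathcal Q(F)=1-\mathbf E(y^\top Rx)^2\le1-(F\bullet W(\Theta))^2.\qquad■$$

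Next we compare the potential with the best rotation:

**Lemma 5** *For all $\Theta$, we have $\Psi(\Theta)\ge\max_{R\in\mathcal{SO}(n)}\Theta\bullet R-n$.*

**Proof:** Let $R^\star$ be a maximizer. First-order optimality says that $R^{\star\top}\Theta$ is symmetric. Write it as $V\Sigma V^\top$, with $V$ a rotation and $\Sigma$ diagonal. Then $\Theta\bullet R^\star=\operatorname{tr}\Sigma$, and $\Psi(\Theta)=\Psi(\Sigma)$ by (5).

By Lemma 10 in Appendix A, the matrix $I+O$ is almost surely invertible. The Cayley transform $Y=(I-O)(I+O)^{-1}$ is skew-symmetric, and
$$j(e^{\widehat\Sigma},O)=\sinh(\Sigma)\,O+\cosh(\Sigma)=e^{\Sigma}\,(I+e^{-2\Sigma}Y)\,\frac{I+O}2.$$
The middle factor has determinant $\det(I+e^{-\Sigma}Ye^{-\Sigma})$. This is at least $1$, since $e^{-\Sigma}Ye^{-\Sigma}$ is skew-symmetric. Hence
$$\Psi(\Sigma)\ge\operatorname{tr}\Sigma+\mathbf E\ln\det\frac{I+O}2,$$
and the last term is at least $-n$ by Lemma 10. ■

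We can now state the algorithm. It has one parameter $\eta>0$, and it does not look at $x_t$ before choosing $R_t$.

**Algorithm 1** Transport of a random rotation

1. Set $\Theta_1=0$, and draw $R_1$ from the Haar measure on $\mathcal{SO}(n)$.
2. **for** $t=1$ to $T$ **do**
3. &emsp;Receive $x_t$, predict $R_tx_t$, and receive $y_t$.
4. &emsp;Set $\Theta_{t+1}=\Theta_t+\eta\,y_tx_t^\top$.
5. &emsp;Set $H_t=H(\Theta_t,\Theta_{t+1})$ and $R_{t+1}=H_t[R_t]$.
6. **end for**

**Theorem 6** *Algorithm 1 plays rotations and has speed $2\eta$ in the trace norm. On every sequence fixed in advance,*
$$\mathbf E[\mathit{Regret}_T]\ \le\ \min\Big\{\frac n\eta+\frac{\eta T}2,\ \ \frac n\eta+2\eta L+2n\Big\}.$$
*In particular, $\eta=\sqrt{2n/T}$ gives expected regret at most $\sqrt{2nT}$ at speed $\sqrt{8n/T}$.*

**Proof:** Let $F_t=y_tx_t^\top$. Since $\|F_t\|_\star=1$, Lemma 2 gives the speed bound. The $\Theta_t$ are not random, so the same lemma shows by induction that $R_t$ has law $\mu_{\Theta_t}$. Put $w_t=F_t\bullet W(\Theta_t)$ and $\ell_t=\mathbf E[L_t(R_t)]=1-w_t$.

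Let $\phi(\tau)=\Psi(\Theta_t+\tau F_t)-\Psi(\Theta_t)$. Lemmas 3 and 4 give $\phi'(0)=w_t$ and $\phi''+(\phi')^2\le1$. Thus $u=e^\phi$ satisfies $u''\le u$, and
$$u(\eta)=\cosh\eta+w_t\sinh\eta-\int_0^\eta\sinh(\eta-\tau)\,\big(u(\tau)-u''(\tau)\big)\,d\tau\ \le\ \cosh\eta+w_t\sinh\eta.$$
Take logarithms, sum over the trials, and apply Lemma 5 to $\Theta_{T+1}$. We obtain
$$\eta(T-L)-n\ \le\ \Psi(\Theta_{T+1})\ \le\ \sum_{t=1}^T\ln(\cosh\eta+w_t\sinh\eta).\tag{6}$$

From here the argument is the usual one for exponential weights [FS97]. Each summand is the log moment generating function of a random sign with mean $w_t$. By Hoeffding's lemma it is at most $\eta(1-\ell_t)+\eta^2/2$, which gives the first bound.

Each summand also equals $\eta+\ln\big(1-\frac12(1-e^{-2\eta})\ell_t\big)$, which is at most $\eta-\frac12(1-e^{-2\eta})\ell_t$. So (6) implies
$$\sum_t\ell_t\ \le\ \frac{2\eta}{1-e^{-2\eta}}\Big(L+\frac n\eta\Big)\ \le\ (1+2\eta)\Big(L+\frac n\eta\Big),$$
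which is the second bound. ■

A trial uses a constant number of eigendecompositions, products and inversions of matrices of order at most $2n$. This is $O(n^3)$ time in exact arithmetic, counted as in [HKW10b]. We do not analyze finite precision.

### 3.1 Solving the Rotations Problem with a Speed Limit

The upper bound holds on every run and in the trace norm. The lower bound needs only an expectation and the spectral norm. So the two together cover all norms in between.

**Corollary 7** *Let $n\ge2$, $T\ge1$ and $\delta>0$, and fix any norm between $\|\cdot\|$ and $\|\cdot\|_\star$. Among learners of speed $\delta$, the optimal expected regret on sequences fixed in advance is*
$$\Theta\big(\min\{T,\ \sqrt{nT}+n/\delta\}\big),$$
*with universal constants. The same holds if the speed limit is relaxed to a bound of $\delta T$ on the expected total movement, or if $x_t$ is shown first.*

**Proof:** For the lower bound, apply Theorem 1 with $M=\delta T$. For the upper bound, Theorem 6 with $\eta=\min\{\delta/2,\sqrt{2n/T}\}$ gives $\sqrt{2nT}+2n/\delta$. The regret also never exceeds $2T$. ■

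If a bound $\bar L>0$ on $L$ is known, then $\eta=\min\{\delta/2,\sqrt{n/(2\bar L)}\}$ gives expected regret at most
$$\sqrt{8n\bar L}+2n/\delta+2n.$$
This is a bound of the type requested at the end of [HKW10b]. Loss-dependent bounds for unconstrained learners are studied in [Nie15], and I claim novelty here only for attaining one under a speed limit.

## 4 What a Slow Learner Cannot Do

The algorithm of [HKW10b] uses fresh randomness in each trial, and it competes with all orthogonal matrices. Algorithm 1 needs a sequence fixed in advance, and it competes with rotations only. Both restrictions are forced at low speeds.

**Lemma 8** *Consider a learner of speed $\delta$ in the spectral norm, which may see $x_t$ before choosing $R_t\in\mathcal{SO}(n)$.*

1. *If $\delta\le1$, an adversary who sees the past predictions can force $\mathit{Regret}_T\ge(T-3)/2$.*
2. *If $\delta\le1/\sqrt n$, there is a fixed sequence on which the expected regret against the best matrix in $\mathcal O(n)$ is at least $(T-1)/(2n)$.*

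**Proof:** For the first part, always take $x_t=e_1$, and for $t\ge2$ take $y_t=-R_{t-1}e_1$. These trials cost the learner at least $2-\delta^2/2\ge3/2$ each. Averaging over the Haar measure shows that $L\le T$.

For the second part, fix an orthogonal $U$ with determinant $-1$. Draw the $x_t$ independently and uniformly from the sphere, and set $y_t=Ux_t$, so that $U$ has no loss. For $t\ge2$, the matrix $U^\top R_{t-1}$ has a unit eigenvector $v$ with eigenvalue $-1$, and $v$ is independent of $x_t$. Hence $\|R_{t-1}x_t-y_t\|\ge2|v\cdot x_t|$, and the right side has root mean square $2/\sqrt n$. By the triangle inequality in $L^2$,
$$\mathbf E[L_t(R_t)]\ge\tfrac12(2/\sqrt n-\delta)^2\ge\tfrac1{2n}.$$
Averaging over the $x_t$ gives the required fixed sequence. ■

The law of $R_t$ in Algorithm 1 depends only on the sum $S_{t-1}=\sum_{s<t}y_sx_s^\top$. The realization, however, can depend on the order of the examples, through the matrices $K_1,K_2$ in Lemma 2. It would be simpler to play a Lipschitz function of $S_{t-1}$ and a random seed, such as a smoothed perturbed leader. A topological obstruction shows that this loses something. When $L=0$, Algorithm 1 at speed $\delta$ has expected loss at most $2n/\delta+2n$ for every $T$. In contrast:

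**Theorem 9** *Suppose that $R_t=f_t(S_{t-1},\omega)\in\mathcal{SO}(n)$ for a random seed $\omega$, and that $\|f_t(S,\omega)-f_t(S',\omega)\|\le\delta\|S-S'\|_\star$ for all $t,\omega$ and all $S,S'\in\mathbb R^{n\times n}$. Then there is a sequence with $L=0$ on which the expected loss is at least*
$$\frac1{2\pi\delta}\ln\Big(1+\frac{2\delta T}{(1+\delta)n}\Big).$$

**Proof:** Draw a Haar rotation $Q$ and independent uniform unit vectors $x_t$, and set $y_t=Qx_t$. Then $S_{t-1}=QP$ with $P=\sum_{s<t}x_sx_s^\top$. Fix $t$, $\omega$, $P$ and $Q$, and write $f=f_t(\cdot,\omega)$. Let $\Gamma_\theta$ be the rotation by $\theta$ in the plane of $e_1,e_2$, and put
$$u(\theta)=\|f(Q\Gamma_\theta P)-Q\Gamma_\theta\|.$$

The loop $\theta\mapsto f(Q\Gamma_\theta P)$ is contractible in $\mathcal{SO}(n)$, since we can scale the argument of $f$ to zero. The loop $\theta\mapsto Q\Gamma_\theta$ is not contractible, since it generates the fundamental group. If $u<2$ everywhere, then all pointwise convex combinations of the two loops are invertible, and their orthogonal polar factors form a homotopy between the loops. Hence $u(\theta_0)=2$ for some $\theta_0$.

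The derivative of $Q\Gamma_\theta P$ has trace norm at most $p=\|Pe_1\|+\|Pe_2\|$. So $u$ is $(1+\delta p)$-Lipschitz, and $u\ge1$ on an arc of length $2/(1+\delta p)$. By invariance of the Haar measure,
$$\mathbf{Pr}\big[\|R_t-Q\|\ge1\ \big|\ \omega,P\big]\ \ge\ \frac1{\pi(1+\delta p)}.$$

Let $m=t-1$. Then $\mathbf E\|Pe_i\|^2=m/n+m(m-1)/n^2\le(m/n+\frac12)^2$, so $\mathbf E[p]\le2m/n+1$. Given $R_t$ and $Q$, the expected loss in trial $t$ is $\|R_t-Q\|_F^2/(2n)$. The nonzero singular values of a difference of two rotations come in equal pairs, so this is at least $1/n$ when $\|R_t-Q\|\ge1$. By Jensen's inequality, the total expected loss is at least
$$\sum_{m=0}^{T-1}\frac1{\pi\big((1+\delta)n+2\delta m\big)}.$$
Bounding the sum below by an integral, and averaging over the examples, proves the theorem. ■

## 5 A final question

The update $H_t=e^{\widehat G}$ satisfies $\|G\|_\star\le\eta$, but $G$ need not have low rank, and we spend $O(n^3)$ time computing the step. Can the trade-off of Corollary 7 be attained by a learner that applies only a constant number of plane rotations per trial, in $O(n^2)$ time?

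## References

[AH94] T. Ando and F. Hiai. Log majorization and complementary Golden–Thompson type inequalities. *Linear Algebra Appl.*, 197/198:113–131, 1994.

[Aro09] R. Arora. On learning rotations. In *NIPS*, 2009.

[AT18] J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. In *COLT*, 2018.

[BHNY08] P. Bourgade, C. P. Hughes, A. Nikeghbali, and M. Yor. The characteristic polynomial of a random unitary matrix: a probabilistic approach. *Duke Math. J.*, 145(1):45–69, 2008.

[BJL19] R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.*, 37(2):165–191, 2019.

[CDST19] Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. In *COLT*, 2019. arXiv:1903.02675.

[FS97] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1):119–139, 1997.

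[GVW10] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

[Has07] M. B. Hastings. Quantum belief propagation: an algorithm for thermal quantum systems. *Phys. Rev. B*, 76:201102, 2007.

[HKW10a] E. Hazan, S. Kale, and M. K. Warmuth. Learning rotations with little regret. In *COLT*, 2010.

[HKW10b] E. Hazan, S. Kale, and M. K. Warmuth. Corrigendum to "Learning rotations with little regret". September 2010.

[HKW16] E. Hazan, S. Kale, and M. K. Warmuth. Learning rotations with little regret. *Machine Learning*, 2016. doi:10.1007/s10994-016-5548-x.

[Hua63] L. K. Hua. *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*. AMS, 1963.

[HWA23] Z. Hu, G. Wang, and J. Abernethy. Riemannian projection-free online learning. arXiv:2305.19349, 2023.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71(3):291–307, 2005.

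[Loh19] M. A. Lohe. Systems of matrix Riccati equations, linear fractional transformations, partial integrability and synchronization. *J. Math. Phys.*, 60:072701, 2019.

[Nie15] J. Nie. *Optimal Online Learning with Matrix Parameters*. PhD thesis, UC Santa Cruz, 2015.

[SK21] U. Sherman and T. Koren. Lazy OCO: online convex optimization on a switching budget. In *COLT*, 2021.

[Sza76] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 58:197–208, 1976.

## A The Determinant of a Random Rotation

The following computation uses the known factorization of the characteristic polynomial of a Haar matrix (see [BHNY08]). We include the short argument. Let $\psi$ be the digamma function.

**Lemma 10** *If $O$ is Haar distributed on $\mathcal{SO}(n)$, then $\det(I+O)>0$ almost surely, and*
$$c_n:=-\mathbf E\ln\det\frac{I+O}2=(n-1)\ln2+\tfrac12\big(\psi(n/2)-\psi(1/2)\big)\ \le\ n.$$

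**Proof:** For $n=1$ we have $O=1$ and $c_1=0$. For $n\ge2$, write $O=\begin{pmatrix}a&b^\top\\c&D\end{pmatrix}$, and let $O'=D-cb^\top/(1+a)$. Here $a>-1$ almost surely.

Multiplying $O$ on the left by the reflection in the hyperplane orthogonal to $Oe_1+e_1$ gives $\operatorname{diag}(-1,O')$. Hence $O'\in\mathcal{SO}(n-1)$. For a rotation $V$, replacing $O$ by $\operatorname{diag}(1,V)\,O$ replaces $O'$ by $VO'$. So $O'$ is Haar distributed. The Schur complement formula gives
$$\det\frac{I+O}2=\frac{1+a}2\,\det\frac{I+O'}2,$$
and positivity follows by induction.

Since $a$ is a coordinate of a uniform unit vector, $(1+a)/2$ has the $\mathrm{Beta}(\frac{n-1}2,\frac{n-1}2)$ distribution. By the duplication formula for $\psi$,
$$c_n-c_{n-1}=\psi(n-1)-\psi\big(\tfrac{n-1}2\big)=\ln2+\tfrac12\Big(\psi\big(\tfrac n2\big)-\psi\big(\tfrac{n-1}2\big)\Big).$$
These differences telescope to the stated value. Finally, $\psi(z)<\ln z$ and $\psi(1/2)=-\gamma-2\ln2$, where Euler's constant satisfies $\gamma<\ln2$. Therefore $c_n\le n\ln2+\frac12\ln n\le n$. ■
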